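# ALPHA DIVERGENCE MATCHING THROUGH A SENSOR AND MATRIX BALANCING: RANDOMIZED METHODS NEED FEWER OPERATOR PRODUCTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mass transport models for image matching are solved by repeatedly applying a nonnegative matrix, such as a proximity kernel, a blur or a projection. We ask how many applications are needed when this matrix is a black box. Our first problem is the alpha divergence model of Chen and Gui, in its Kullback–Leibler form, with the matched image restricted to gray levels in $[0,1]$ and observed through an arbitrary nonnegative sensor. Measure the error relative to the sensor's total response to the white image. After $T$ products, the optimal worst-case error has order $T^{-2}$ for deterministic methods and, up to logarithms of $T$ and the dimension, order $T^{-3}$ for randomized methods. Our second problem is the entropic version of the model, which includes Sinkhorn balancing. Given a bound on the logarithms of the scaling factors, a randomized method reaches accuracy $\delta$ with a number of products nearly linear in that bound and polylogarithmic in $1/\delta$ and the dimension. Deterministic balancing needs $\Omega(\delta^{-1/2})$ products. Both algorithms rest on a recovery theorem for positive operators. Only operator products are counted, and no claim is made about running time.

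## 1. Introduction.

Many matching methods spend most of their effort on one linear operator with nonnegative entries. In feature-based methods it is the proximity matrix of two point-sets. When an image is observed indirectly, it is the blur or the tomographic projection of the sensor. Such an operator is often available only as a routine that multiplies a vector by it or by its transpose. We call one use of this routine a *product*.

Chen and Gui [5] relaxed the measure preserving constraint of the Monge–Kantorovich problem by means of an alpha divergence. Their *alpha-D model* anticipated the Hellinger–Kantorovich theory [17]. One of their motives was computational: Sinkhorn balancing can take many iterations, whereas their model is solved by simple row and column normalizations. They proved that the limit points of these normalizations are optimal. They did not determine how many passes over the operator such models require.

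We study this question for two problems. The first is

$$\min_f\ F(f):=\Psi(f)+\mathrm{KL}(Bf\,|\,b). \tag{1}$$

Here the sensor $B\ge0$ is a black box, $b>0$ is the observed image, and $\Psi$ is a known convex function with domain in $[0,1]^n$. A suitable $\Psi$ gives alpha-D matching through the sensor (Section 2.2). The second problem is the entropic alpha-D problem with a black-box kernel, which includes Sinkhorn balancing (Section 2.3).

We briefly review the closest work. Multiplicative and Bregman gradient methods for Kullback–Leibler data terms have error $O(1/T)$ after $T$ products [3]. For smooth data terms, acceleration gives $O(1/T^2)$ [19]. For matrices with entries of both signs, the exponent $2$ is optimal for deterministic methods [18], and randomization does not improve it [4].

Karmarkar, O'Carroll and Sidford [16] saved products in matrix games by learning a model of the matrix. Their gain is governed by a Frobenius norm, which for a narrow blur grows with the number of pixels. Diakonikolas and Kornowski [9] recently determined, up to a logarithm, the number of products needed for nonnegative linear programs. Their lower bound is for deterministic algorithms.

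For balancing, Sinkhorn's iteration has worst-case bounds that are polynomial in the inverse accuracy [2] or exponential in the range of the logarithm of the kernel [11]. For unbalanced and accelerated variants, see [7], [12]. Box-constrained Newton methods [1], [8] avoid both drawbacks, but they read the entries of the kernel.

We show that positivity and randomization together change these rates.

1. **Recovery.** Every nonnegative matrix of norm at most one can be recovered to error $\eta$ in operator norm from $\eta^{-2}$ random adaptive products, up to logarithms (Corollary 1). No rank, sparsity or smoothness is assumed.

2. **Matching through a sensor.** For error $\varepsilon$ times the sum of the entries of $B$, problem (1) takes $\Theta(\varepsilon^{-1/2})$ products deterministically. With randomization it takes $\varepsilon^{-1/3}$ products, up to logarithms of $1/\varepsilon$ and the dimension. We prove the upper and lower bounds in both cases (Theorems 4.2, 5.2 and 5.5).

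3. **Balancing.** The entropic problem with logarithmic scaling factors bounded by $R$ can be solved to accuracy $\delta$ with $R$ times a polylogarithmic number of products (Theorem 4.3). Deterministic balancing needs $\Omega(\delta^{-1/2})$ products already for $R=1$ (Theorem 5.3).

4. **Linear systems.** A nonnegative linear system with condition number $\kappa$ can be solved with $\kappa^{2/3}$ randomized products, up to logarithms, and this exponent is optimal (Corollary 3).

The idea of recovering a matrix in a known cone from sketched gradients is due to Jambulapati, Li, Musco, Shiragur, Sidford and Tian [13]. Their bounds are polynomial in $1/\eta$. Our recovery theorem attains the optimal power $\eta^{-2}$, which is what produces the exponent $1/3$. The upper bound in item 3 needs recovery only at constant accuracy, and combines ideas of [13], [14] and [1], [8].

These are results on the number of products. Between products, our algorithms solve explicit convex programs exactly, and these programs may be large. We give no new bound for the unregularized alpha-D problem when all its data are explicit.

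Section 2 formulates the problems. Section 3 proves the recovery theorem, Section 4 gives the algorithms, and Section 5 gives the lower bounds. Three lemmas are proved in the appendices.

## 2. Background & problem formulation.

We write $\mathbf 1$ for the all-ones vector and $|x|$ for the sum of the entries of a nonnegative vector or matrix. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For matrices, $\|\cdot\|_F$ and $\|\cdot\|_p$ are the Frobenius and Schatten norms. Set

$$\mathrm{KL}(w|b)=\sum_i\Big(w_i\log\frac{w_i}{b_i}-w_i+b_i\Big).$$

An algorithm knows all data except the black-box matrix. It may multiply that matrix or its transpose by arbitrary real vectors, chosen adaptively. All other computation is free. Throughout, $\zeta\in(0,1/2)$ is a failure probability, and implied constants are absolute.

### 2.1. The alpha-D problem.

Let $\mu,\nu$ be positive weights on two point-sets, let $0<K_{ij}\le1$, and let $0<\alpha<1$. The alpha-D problem [5] is

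$$E_\alpha=\max\sum_{i,j}(\lambda^+_{ij})^\alpha(\lambda^-_{ij})^{1-\alpha}K_{ij},$$

where $\lambda^+\ge0$ has row sums $\mu$ and $\lambda^-\ge0$ has column sums $\nu$. For a matrix $\pi\ge0$, let $\pi_1$ and $\pi_2$ be its row and column sums, and put $c=-\log K$. The following reformulation is standard in entropy-transport theory [17].

**Lemma 2.1.** *We have*

$$\alpha|\mu|+(1-\alpha)|\nu|-E_\alpha=\min_{\pi\ge0}\ \langle c,\pi\rangle+\alpha\mathrm{KL}(\pi_1|\mu)+(1-\alpha)\mathrm{KL}(\pi_2|\nu). \tag{2}$$

*Proof.* By the log-sum inequality, $\mathrm{KL}(\pi_1|\mu)=\min_{\lambda^+}\mathrm{KL}(\pi|\lambda^+)$, and likewise for $\pi_2$. With $g=K(\lambda^+)^\alpha(\lambda^-)^{1-\alpha}$ entrywise,

$$\langle c,\pi\rangle+\alpha\mathrm{KL}(\pi|\lambda^+)+(1-\alpha)\mathrm{KL}(\pi|\lambda^-)=\mathrm{KL}(\pi|g)-|g|+\alpha|\mu|+(1-\alpha)|\nu|.$$

Minimize first in $\pi$ and then in $\lambda^\pm$. □

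### 2.2. Matching through a sensor.

Suppose that the second image is seen only through a sensor $B\in\mathbb R_+^{m\times n}$, with data $b>0$. We replace $\mathrm{KL}(\pi_2|\nu)$ in (2) by $\mathrm{KL}(B\pi_2|b)$. We also require the matched image $f=\pi_2$ to have gray levels in $[0,1]$. For related transport models in inverse problems, see [15]. After division by $1-\alpha$, we obtain (1) with

$$\Psi(f)=\frac1{1-\alpha}\min\{\langle c,\pi\rangle+\alpha\mathrm{KL}(\pi_1|\mu):\ \pi\ge0,\ \pi_2=f\},\qquad f\in[0,1]^n. \tag{3}$$

If $B=I$, $b=\nu$ and the gray level constraint is inactive, this is the alpha-D problem.

More generally, we allow any proper, closed, convex $\Psi$ with domain in $[0,1]^n$. This covers total variation penalties, and also a sensor on each of the two images. We call $f$ *$\varepsilon$-accurate* if

$$F(f)\le\min F+\varepsilon|B\mathbf 1|.$$

We may assume that $B$ has no zero row or column. These are detected by two products. A zero row contributes a constant, and the variable of a zero column can be minimized out of $\Psi$.

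### 2.3. Connection to matrix balancing.

Add $h\sum(\pi_{ij}\log\pi_{ij}-\pi_{ij})$ to (2), where $0<h\le\min(\alpha,1-\alpha)$. The dual problem [7] is to minimize

$$J(u,v)=\sum_{i,j}W_{ij}e^{u_i+v_j}+\sum_i\mu_i\psi_{\tau_1}(u_i)+\sum_j\nu_j\psi_{\tau_2}(v_j),\qquad \psi_\tau(t)=\tau(e^{-t/\tau}-1). \tag{4}$$

Here $W_{ij}=K_{ij}^{1/h}$, $\tau_1=\alpha/h$ and $\tau_2=(1-\alpha)/h$. The correspondence matrix is $\pi_{ij}=W_{ij}e^{u_i+v_j}$.

We allow any black box $W\in\mathbb R_+^{m\times n}$ and any $\tau_1,\tau_2\in[1,\infty]$, with $\psi_\infty(t)=-t$. The case $\tau_1=\tau_2=\infty$ is Sinkhorn balancing. For $R\ge1$, let

$$J_R=\min\{J(u,v):\|(u,v)\|_\infty\le R\}.$$

**Remark 1.** Suppose that a global minimizer lies in this box and has correspondence matrix $\pi^*$. Expanding $J$ about it gives $\mathrm{KL}(\pi^*|\pi)\le J(u,v)-J_R$.

For balancing with $|\mu|=|\nu|$, suppose that all entries of $W,\mu,\nu$ lie in $[e^{-r},e^r]$. The balancing equations bound the oscillations of $u$ and $v$ by $4r$. Hence one may take $R=O(r+\log(m+n))$.

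## 3. Theoretical discussion: Recovery of a positive operator.

### 3.1. Tested sets.

A few random vectors estimate the individual entries of a Gram matrix well, although they approximate the whole matrix poorly. Positivity lets us add up these entrywise errors without losing a power of the dimension. The next definition isolates this property.

**Definition 3.1.** Let $\mathcal K$ be a compact convex set of symmetric $N\times N$ matrices of norm at most one. A finite set $\mathcal V\subset\mathbb R^N$ *tests* $\mathcal K$ if every $Z\in\mathcal K$ has a representation $Z=\sum_{v,v'\in\mathcal V}w_{vv'}\,vv'^{\top}$ such that

$$\sum_{v,v'}|w_{vv'}|\,\|Uv\|\,\|Vv'\|\le\|U\|_F\|V\|_F\qquad\text{for all }U,V\in\mathbb R^{N\times N}. \tag{5}$$

**Example 1.** The standard basis tests the set of symmetric, entrywise nonnegative matrices of norm at most one. Indeed,

$$\sum_{i,j} Z_{ij}\|Ue_i\|\|Ve_j\|\le\|Z\|\|U\|_F\|V\|_F.$$

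**Example 2.** Any finite $\mathcal V$ tests $\{Z=\sum_v w_vvv^\top: w\ge0,\ Z\preceq I\}$. By the Cauchy–Schwarz inequality, the left side of (5) is at most $(\operatorname{tr}UZU^\top)^{1/2}(\operatorname{tr}VZV^\top)^{1/2}$.

**Theorem 3.2 (Recovery).** *Let a known set $\mathcal V$ test a known set $\mathcal K$, let $S\in\mathcal K$ be a black box, and let $0<\eta\le1$. With*

$$O\Big(\eta^{-2}\log^2(2N)\,\log\frac{N\,\#\mathcal V}{\eta\zeta}\Big)$$

*products, one can find $X\in\mathcal K$ such that $\|S-X\|\le\eta$ with probability at least $1-\zeta$.*

*Proof.* Let $p$ be the least even integer with $p\ge\max(2,\log_2N)$, so that $N^{1/p}\le2$. We maintain $X\in\mathcal K$ and a number $\rho\ge\|S-X\|_p$. Initially $X$ is arbitrary and $\rho=4$. Each step multiplies $\rho$ by $0.9^{1/p}$, and we stop when $\rho\le\eta$. There are at most $s=\lceil10p\log(4/\eta)\rceil$ steps.

*The sketch.* In one step, put

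$$A=(S-X)/\rho,\qquad U=A^{p/2},\qquad V=A^{p/2-1},\qquad Y=UV=A^{p-1}.$$

Then $\|U\|_F\le1$, and Hölder's inequality gives $\|V\|_F^2\le N^{2/p}\le4$. Draw

$$k=\lceil800\rho^{-2}\log(4s(\#\mathcal V)^2/\zeta)\rceil$$

fresh standard Gaussian vectors $g_l$. Using $kp/2$ products, form

$$\widehat Y=\frac1k\sum_{l=1}^k(Ug_l)(Vg_l)^\top.$$

For fixed vectors $x,y$ and $0<t\le1$, polarization and the chi-square tail bound give

$$\mathbb P\Big(\Big|\frac1k\sum_l\langle x,g_l\rangle\langle y,g_l\rangle-\langle x,y\rangle\Big|>t\|x\|\|y\|\Big)\le4e^{-kt^2/8}.$$

Apply this with $t=\rho/10$ to all pairs $Uv,Vv'$ with $v,v'\in\mathcal V$. By (5), with probability at least $1-\zeta/s$,

$$|\langle\widehat Y-Y,Z\rangle|\le\rho/5\qquad\text{simultaneously for all }Z\in\mathcal K. \tag{6}$$

*The update.* Let $Z$ maximize $\langle\widehat Y,Z\rangle$ over the known convex set $\{Z\in\mathcal K:\|Z-X\|_p\le\rho\}$. Put $D=(Z-X)/\rho$. Since $S$ is a competitor, (6) yields

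$$\operatorname{tr}(A^{p-1}D)\ge\operatorname{tr}A^p-\tfrac25 .$$

Replace $X$ by $X+\gamma(Z-X)\in\mathcal K$, where $\gamma=1/(4p)$. By Hölder's inequality for Schatten norms, every word of length $p$ in $A$ and $D$ has trace at most one in absolute value. Therefore

$$\operatorname{tr}(A-\gamma D)^p\le\operatorname{tr}A^p-\tfrac14\big(\operatorname{tr}A^p-\tfrac25\big)+\big[(1+\gamma)^p-1-p\gamma\big]\le\tfrac34+\tfrac1{10}+\big(e^{1/4}-\tfrac54\big)<0.9 .$$

This is the required bound for the new $X$.

Finally, the sum of $\rho^{-2}$ over all steps is $O(p\eta^{-2})$, which gives the number of products. □

### 3.2. Two consequences.

**Corollary 1.** *Let $M\in\mathbb R_+^{m\times n}$ satisfy $\|M\|\le1$, and let $N=m+n$. For $0<\eta\le1$, $O(\eta^{-2}\log^3(N/(\eta\zeta)))$ products give $\widehat M$ with $\|M-\widehat M\|\le\eta$, with probability at least $1-\zeta$.*

*Proof.* Apply Theorem 3.2 and Example 1 to $\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$. Take the upper right block of the result. □

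The next argument uses a chain of regularizations, as in [13], [14].

**Corollary 2.** *Let the $N\times N$ black box $H$ be a nonnegative combination of matrices $(e_i+e_j)(e_i+e_j)^\top$ and $e_ie_i^\top$. Suppose that $H\preceq\vartheta_0I$ with $\vartheta_0$ known, and let $0<\vartheta\le\vartheta_0$. Then $O(\log^4(N\vartheta_0/(\vartheta\zeta)))$ products give, with probability at least $1-\zeta$, a matrix $Q$ with*

$$H\preceq Q\preceq2(H+\vartheta I).$$

*Proof.* Let $H_l=H+2^{-l}\vartheta_0I$. We construct $Q_l$ with $H_l\preceq Q_l\preceq2H_l$, starting from $Q_0=2\vartheta_0I$.

Given $Q_l$, the matrix $S=Q_l^{-1/2}H_{l+1}Q_l^{-1/2}$ satisfies $I/4\preceq S\preceq I$. It belongs to the set of Example 2 for the vectors $Q_l^{-1/2}(e_i+e_j)$ and $Q_l^{-1/2}e_i$. Theorem 3.2 gives $X$ with $\|S-X\|\le1/8$. Hence $S\preceq X+I/8\preceq2S$, and we set

$$Q_{l+1}=Q_l^{1/2}(X+I/8)Q_l^{1/2}.$$

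Stop when $2^{-l}\vartheta_0\le\vartheta$, sharing the failure probability among the levels. □

## 4. Algorithms.

### 4.1. Matching through a sensor.

Once a model of the operator is known, it can be treated implicitly at no cost in products. Only the small remainder has to be applied. The next lemma does this by Tseng's splitting [20], and is proved in Appendix A.

**Lemma 4.1.** *Let $\Theta(x)=\Xi(x)+\Phi(Mx)$. Assume that $\Xi$ is proper, closed and convex with bounded domain, and that $\Phi$ is convex with $1$-Lipschitz gradient. Suppose that $\widehat M$ is known and $\|M-\widehat M\|\le\eta$, where $\eta>0$. From any $x_0\in\operatorname{dom}\Xi$, $4T+1$ products give a point $\bar x$ such that, for every $x$,*

$$\Theta(\bar x)\le\Theta(x)+\frac{32\eta^2}{T^2}\|x-x_0\|^2+\frac{\Theta(\bar x)+\Theta(x_0)-2\min\Theta}{32}. \tag{7}$$

The data term in (1) is not smooth where $Bf$ is small. We therefore work in stages, and rescale the sensor according to the current image. Divide $B,b,\Psi$ by $|B\mathbf 1|$, so that $r:=B\mathbf 1$ has $|r|=1$. Write $\ell_i(w)=w\log(w/b_i)-w+b_i$.

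**Algorithm 1.** Let $f^0$ minimize $\Psi(f)+\langle B^\top(\log(r/b)-\mathbf 1),f\rangle$, and set $\Delta=1$. While $\Delta>\varepsilon$, do the following.

- Compute $w^0=Bf^0$ and put
$$a_i=\max\Big(\frac{w^0_i}2,\frac{\Delta r_i}{16}\Big),\qquad d=B^\top(r/a),\qquad M=\operatorname{diag}(a)^{-1/2}B\operatorname{diag}(d)^{-1/2}.$$
- Find $\widehat M$ by Corollary 1 with $\eta=\Delta^{1/6}$.
- Let $\tilde\ell_i$ equal $\ell_i$ on $[a_i,\infty)$, and equal the second-order Taylor polynomial of $\ell_i$ at $a_i$ on $(-\infty,a_i)$. In the variable $x=\operatorname{diag}(d)^{1/2}f$, apply Lemma 4.1 to
$$\Theta=\Psi(f)+\sum_i\tilde\ell_i((Bf)_i),\qquad\text{restricted to } f\ge f^0/2.$$
Start at $f^0$ and take $T=\lceil96\eta\Delta^{-1/2}\rceil$.
- Replace $f^0$ by the result, and replace $\Delta$ by $2\Delta/3$.

Return $f^0$. The *deterministic version* takes $\widehat M=0$ and $\eta=1$ in the second step.

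**Theorem 4.2.** *Let $B\in\mathbb R_+^{m\times n}$, $b>0$ and $0<\varepsilon<1$. Let $\Psi$ be proper, closed and convex with domain in $[0,1]^n$. With probability at least $1-\zeta$, Algorithm 1 returns an $\varepsilon$-accurate image after*

$$O\Big(\varepsilon^{-1/3}\log^3\frac{m+n}{\varepsilon\zeta}\Big)$$

*products. The deterministic version always returns one after $O(\varepsilon^{-1/2})$ products.*

*Proof.* Let $f^*$ be a minimizer and $w^*=Bf^*$. Subtract a constant from $\Psi$ so that $F(f^*)=0$. We show that $F(f^0)\le\Delta$ at the start of every stage.

Up to a constant, $F$ differs from the function minimized at initialization by $\sum_i w_i\log(w_i/r_i)$, where $w=Bf$. Since $0\le w\le r$, this sum lies in $[-1/e,0]$. So the claim holds initially. Assume that it holds at the start of a stage.

*The hypotheses of the subroutines.* By the Cauchy–Schwarz inequality, for every real vector $g$,

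$$\sum_i\frac{(Bg)_i^2}{a_i}\le\sum_i\frac{r_i}{a_i}\sum_jB_{ij}g_j^2=\sum_jd_jg_j^2.$$

Thus $M\ge0$ and $\|M\|\le1$. Also $0\le\tilde\ell_i''\le1/a_i$, so $\Phi(y)=\sum_i\tilde\ell_i(\sqrt{a_i}\,y_i)$ is convex with $1$-Lipschitz gradient.

*The smoothing error.* For $0\le w\le a_i$,

$$0\le\ell_i(w)-\tilde\ell_i(w)=\int_w^{a_i}(t-w)\Big(\frac1t-\frac1{a_i}\Big)dt\le\frac{a_i}2 .$$

If $f\ge f^0/2$, then $(Bf)_i<a_i$ is possible only when $a_i=\Delta r_i/16$. Hence, on the domain of $\Theta$,

$$F-\Delta/32\le\Theta\le F. \tag{8}$$

*A nearby competitor.* Let $f^1=(f^0+f^*)/2$. It belongs to the domain of $\Theta$, and $F(f^1)\le\Delta/2$. The inequality $(1+t)\log(1+t)+(1-t)\log(1-t)\ge t^2$ gives

$$\ell_i(w)+\ell_i(w')-2\ell_i\Big(\frac{w+w'}2\Big)\ge\frac12\big(\sqrt w-\sqrt{w'}\big)^2\qquad(w,w'\ge0).$$

Since $\Psi$ is convex and $F(f^1)\ge0$, it follows that

$$\sum_i\big(\sqrt{w_i^*}-\sqrt{w_i^0}\big)^2\le2\Delta.$$

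The gray level constraint implies $(f^*_j-f^0_j)^2\le f^*_j+f^0_j$. Therefore

$$
\begin{aligned}
\sum_jd_j(f^1_j-f^0_j)^2&\le\frac14\sum_i\frac{r_i}{a_i}(w_i^*+w_i^0)\\
&\le\frac14\sum_i\frac{r_i}{a_i}\Big(3w_i^0+2\big(\sqrt{w_i^*}-\sqrt{w_i^0}\big)^2\Big)\le\frac{6+64}4<18 .
\end{aligned}
$$

In the last line we used $w_i^0/a_i\le2$ and $r_i/a_i\le16/\Delta$.

*Contraction.* Apply (7) with the competitor $f^1$. By (8), $\min\Theta\ge-\Delta/32$. Thus the result $\bar f$ satisfies

$$\frac{31}{32}\Theta(\bar f)\le\frac\Delta2+\frac\Delta{16}+\frac1{32}\Big(\Delta+\frac\Delta{16}\Big).$$

This gives $\Theta(\bar f)\le0.62\Delta$, and (8) gives $F(\bar f)\le2\Delta/3$. The induction is complete.

Share the failure probability among the $O(\log(2/\varepsilon))$ stages. A randomized stage costs

$$O\Big(\eta^{-2}\log^3\frac{m+n}{\varepsilon\zeta}+\eta\Delta^{-1/2}\Big),\qquad\text{where }\ \eta^{-2}=\eta\Delta^{-1/2}=\Delta^{-1/3}.$$

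A deterministic stage costs $O(\Delta^{-1/2})$. In both cases the costs form a geometric series. □

**Remark 2 (Other data terms).** Replace the functions $\ell_i$ by any $C^2$ losses with $0\le\ell_i''\le L/r_i$ on $[0,r_i]$, where $L\ge1$. The same bounds hold with $\varepsilon/L$ in place of $\varepsilon$.

To see this, divide by $L$, extend the losses affinely, and initialize by linearizing them at zero. Take $a=r$, and omit both the smoothing and the restriction $f\ge f^0/2$. Since $\sum_jd_j=1$, inequality (7) with the competitor $f^*$ gives the contraction.

This covers weighted least squares. It also covers the alpha divergence of any order $\beta\in[0,1]$ between $Bf+\theta r$ and $b\le2r$, with a background level $0<\theta\le1$. In that case $\ell_i''(w)=b_i^{1-\beta}(w+\theta r_i)^{\beta-2}$, so $L=2\theta^{-2}$ works. The order $\beta=0$ is the Poisson likelihood.

### 4.2. Entropic matching and balancing.

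Write $z=(u,v)$, $N=m+n$ and $\Lambda=|W|+|\mu|+|\nu|$. The Hessian $H(z)$ of (4) has the form required in Corollary 2. The gradient of $J$, and the product of $H(z)$ with a vector, each cost $O(1)$ products with $W$.

The outer iteration below is the box-constrained Newton method of [1], [8].

**Algorithm 2.** Start at $z=0$ and repeat $\lceil64R\log(2R\Lambda/\delta)\rceil$ times:

- Apply Corollary 2 to $H(z)$, with $\vartheta_0=3R\Lambda$ and $\vartheta=\delta/(NR)$, to obtain $Q$.
- Replace $z$ by $z+s$, where $s$ minimizes $\langle\nabla J(z),s\rangle+s^\top Qs$ subject to $\|s\|_\infty\le1/4$ and $\|z+s\|_\infty\le R$.

**Theorem 4.3.** *Let $W\ge0$, $\mu,\nu>0$, $\tau_1,\tau_2\in[1,\infty]$, $R\ge1$ and $0<\delta\le\Lambda$. With probability at least $1-\zeta$, Algorithm 2 returns $z$ with $J(z)\le J_R+\delta$. The number of products is*

$$O\Big(R\log^5\frac{NR\Lambda}{\delta\zeta}\Big).$$

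*Proof.* We first check the choice of $\vartheta_0$ at any $z$ in the box with $J(z)\le J(0)$. On $[-R,R]$ we have $\psi_\tau+R\ge0$ and $\psi_\tau''\le\psi_\tau+R+1$. Hence

$$\operatorname{tr}H(z)\le2\big(J(z)+R|\mu|+R|\nu|\big)+|\mu|+|\nu|\le3R\Lambda.$$

The inequality $\psi_\tau+R\ge0$ also gives $J(0)-J_R\le R\Lambda$.

Write $H=H(z)$ and $g=\nabla J(z)$. If $\|s\|_\infty\le1/4$, then $H/2\preceq H(z+s)\preceq2H$. Consequently

$$\tfrac14s^\top Hs\le J(z+s)-J(z)-\langle g,s\rangle\le s^\top Hs. \tag{9}$$

Since $H\preceq Q$ and $s=0$ is admissible, $J$ does not increase. The bound on the trace therefore persists.

Let $z^*$ attain $J_R$. Put $s^*=(z^*-z)/(8R)$ and $\Delta=J(z)-J_R$. By convexity and (9),

$$\langle g,s^*\rangle+\tfrac14s^{*\top}Hs^*\le-\Delta/(8R).$$

The step $s^*/8$ is admissible, and $Q\preceq2(H+\vartheta I)$. So the chosen step satisfies

$$J(z+s)-J(z)\le\frac18\Big(\langle g,s^*\rangle+\frac14s^{*\top}Hs^*\Big)+\frac{\vartheta N}{512}\le-\frac{\Delta-\delta/8}{64R}.$$

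After the prescribed number of steps, $\Delta\le\delta/8+\delta/2$. Each step uses Corollary 2 once, and we share the failure probability among the steps. □

## 5. Lower bounds.

In the lower bounds for problem (1), the matrix $B$ is doubly stochastic and $b=Bf^*$ for some $f^*\in[0,1]^n$. These bounds hold for $\Psi=0$ on $[0,1]^n$. They also hold for the alpha-D function (3) with $K\equiv1$ and $|\mu|=|b|$. That function is nonnegative and vanishes whenever $|f|=|b|$.

In both cases $\min F=0$. All entries of $Bf$ and $b$ lie in $[0,1]$, so

$$F(f)\ge\tfrac12\|Bf-b\|^2. \tag{10}$$

### 5.1. Deterministic algorithms.

We hide a long cycle in the operator. Let $n=ks$. For $q\in\mathbb Z/2k\mathbb Z$, let $|q|$ denote the cyclic distance to $0$. A *block system* consists of vectors $U_q\in[0,1]^n$, each with entry sum $s$, such that $U_0$ is the indicator of the first $s$ coordinates and

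$$\sum_{q\text{ even}}U_q=\sum_{q\text{ odd}}U_q=\mathbf 1.$$

Even blocks partition the rows and odd blocks partition the columns. A row or column is *pure* if it belongs entirely to one block. The system defines the doubly stochastic matrix

$$B=\frac1{2s}\sum_{q\text{ even}}U_q(U_{q-1}+U_{q+1})^\top. \tag{11}$$

The next lemma is a resisting oracle in the sense of [18]. As in [9], nonnegativity is preserved by choosing the hidden vectors from polytopes. The proof is in Appendix B.

**Lemma 5.1.** *Let $k\ge T+3$. Suppose that a deterministic algorithm makes $T$ products and then returns $x\in\mathbb R^n$. There is a block system such that, on the matrix (11), $\langle U_q,x\rangle$ is the same for all odd $q$ with $|q|>T$. At most $k(T+2)$ rows and at most $k(T+2)$ columns are not pure.*

**Theorem 5.2.** *For every deterministic algorithm for (1) with $T\ge1$ products, there is an instance of dimension $O(T^3)$ on which*

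$$F(f)-\min F\ge\frac{|B\mathbf 1|}{64(2T+3)^2}.$$

*Proof.* Take $k=2T+3$, $s=2k(T+2)$ and $b=\frac12\mathbf 1+\frac14U_0$. Apply Lemma 5.1 to the output $f$. Every block has at least $s/2$ pure coordinates.

Give $f^*$ the value $1/2$ on the columns that are not pure. We can then choose its values in $[0,1]$ on the pure columns so that

$$\langle U_{2l+1},f^*\rangle/s=\tfrac12+\tfrac14(-1)^l,\qquad0\le l<k.$$

Since $k$ is odd, $Bf^*=b$.

Now put $\xi_q=\langle U_q,f\rangle/s$. On a pure row of block $2l$, the residual $Bf-b$ equals

$$\rho_l=\tfrac12(\xi_{2l-1}+\xi_{2l+1})-\tfrac12-\tfrac14\mathbf 1_{\{l=0\}}.$$

Because $\xi_{-2T-1}=\xi_{2T+3}$, the alternating sum telescopes:

$$\sum_{l=-T}^{T+1}(-1)^l\rho_l=-\tfrac14.$$

Hence $\sum_l\rho_l^2\ge1/(16k)$. By (10), $F(f)\ge s/(64k)=n/(64k^2)$. Finally, $|B\mathbf 1|=n$. □

**Theorem 5.3.** *Let $\tau_1=\tau_2=\infty$. For every deterministic algorithm with $T$ products, put $k=128(T+2)$. There is a balancing instance of order $2k^4$, with $|W|=1$ and $|\mu|=|\nu|\le2$, on which the output satisfies*

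$$J(u,v)\ge J_1+\frac1{32k^2}.$$

*Proof.* Take $s=2k^3$, $\theta=1/k$, and

$$W=B/n,\qquad\mu=(\mathbf 1+\theta U_0)/n,\qquad\nu=(1+\theta/k)\mathbf 1/n.$$

Apply Lemma 5.1 to $x=e^v$. Define

$$z_q=\log(\langle U_q,e^u\rangle/s)\quad(q\text{ even}),\qquad z_q=-\log(\langle U_q,e^v\rangle/s)\quad(q\text{ odd}).$$

On each edge of the cycle, let $t$ be the value of $z$ at the even end minus its value at the odd end. Let $\bar z$ be the mean of $z$ over the odd positions. Jensen's inequality, applied to the linear terms of $J$, gives

$$J(u,v)\ge\widehat J(z):=1+\frac1{2k}\sum_{\text{edges}}(e^t-1-t)-\frac\theta k(z_0-\bar z).$$

Every value taken by $z$ at an odd position is taken at one with $|q|\le T+2$. So $z_0-\bar z$ is at most the sum of $|t|$ along some path with at most $T+2$ edges.

We have $e^t-1-t\ge t^2/4$ for $t\ge-2$, and $e^t-1-t\ge|t|/2$ for $t\le-2$. Hence $\frac12(e^t-1-t)-\theta|t|\ge-2\theta^2$ for all $t$. It follows that

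$$J(u,v)\ge1-2\theta^2(T+2)/k=1-\theta^2/64.$$

For comparison, take $z'_q=-\theta|q|/4\in[-1/4,0]$. Every edge has $|t|=\theta/4$, and $z_0'-\bar z'=\theta k/8$. Since $e^t-1-t\le t^2$ for $|t|\le1$, we get $\widehat J(z')\le1-\theta^2/16$.

Assign the rows and columns that are not pure to blocks, so that all blocks become sets of size $s$. Set $u'=z'_q$ on even blocks and $v'=-z'_q$ on odd blocks. For the kernel defined by these sets, the objective at $(u',v')$ is exactly $\widehat J(z')$.

That kernel agrees with $W$ wherever both the row and the column are pure. The remaining entries of $W$ have sum at most $2(T+2)/s$, and $e^{u'_i+v'_j}\le2$. Hence

$$J_1\le1-\theta^2/16+4(T+2)/s=1-3\theta^2/64.$$

Subtracting the two estimates proves the claim. □

On these instances, Theorem 4.3 reaches accuracy $1/(64k^2)$ with $O(\log^5k)$ products. The gap between deterministic and randomized balancing is therefore superpolynomial.

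### 5.2. Randomized algorithms.

The next lemma adapts the least singular value argument of [4] to products on both sides. It is proved in Appendix C.

**Lemma 5.4.** *Let $G$ be a $k\times k$ standard Gaussian matrix, with $k\ge4$, and let $y$ be a fixed unit vector. If a randomized algorithm makes at most $k/2-1$ products with $G$ and returns $x$, then for every $\rho>0$,*

$$\mathbb P(\|Gx-y\|\le\rho)\le2\rho\sqrt k.$$

**Theorem 5.5.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that a randomized algorithm for (1) uses $T\ge2$ products. Suppose also that it is $\varepsilon$-accurate with probability at least $2/3$ on every instance of dimension at most $C_0T$. Then*

$$\varepsilon\ge\frac{c_0}{T^3\log^2T}.$$

*Proof.* Let $k=\max(2T+2,k_0)$, where $k_0$ is a large absolute constant. Take $G$ and $y$ as in Lemma 5.4. Put $L=3\sqrt{\log k}$, $\omega=\sqrt k/(20L)$ and $P=\mathbf 1\mathbf 1^\top+kI$. Define

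$$B=\frac1{4k}\begin{pmatrix}P+G/L&P-G/L\\P-G/L&P+G/L\end{pmatrix},\qquad b=\frac12\mathbf 1+\frac\omega{4kL}\begin{pmatrix}y\\-y\end{pmatrix}. \tag{12}$$

All row and column sums of $B$ equal one, and $b$ does not depend on $G$. A product with $B$ can be simulated by one product with $G$.

The direction of $G^{-1}y$ is uniform on the sphere. Its length is distributed as $1/|g|$, with $g$ standard normal. Indeed, for $y=e_1$ the inverse length is the distance from the first row of $G$ to the span of the other rows. Gaussian and spherical tail bounds now show that, with probability at least $0.9$,

$$\max_{i,j}|G_{ij}|\le L,\qquad\|G^{-1}y\|_\infty\le20L/\sqrt k.$$

On this event $B\ge0$. Moreover, with $x^*=\omega G^{-1}y$, the image $f^*=\frac12(\mathbf 1+x^*,\mathbf 1-x^*)$ belongs to $[0,1]^{2k}$ and satisfies $Bf^*=b$. Off this event, stop the algorithm after $T$ products and define its output arbitrarily.

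For an output $f=(f',f'')$, put $x=(f'-f'')/\omega$. Subtracting the two halves of $Bf-b$ gives

$$\|Bf-b\|^2\ge\frac{\omega^2}{8k^2L^2}\|Gx-y\|^2=\frac{\|Gx-y\|^2}{3200\,kL^4}. \tag{13}$$

Since $|B\mathbf 1|=2k$, (10) shows that an $\varepsilon$-accurate output has

$$\|Gx-y\|^2\le\rho^2:=12800\,\varepsilon k^2L^4.$$

This happens with probability at least $0.6$. Lemma 5.4 gives $0.6\le2\rho\sqrt k$, which is the assertion. □

**Remark 3.** The exponent $2$ in Corollary 1 cannot be lowered. An exponent $\beta<2$, used in Algorithm 1 with the best choice of $\eta$, would give $\varepsilon^{-\beta/(2\beta+2)}$ products up to logarithms. This would contradict Theorem 5.5.

### 5.3. Linear systems.

The same arguments apply to linear equations. The positive definite case below includes interpolation by Gaussian radial basis functions, the splines used for deformations in [5].

**Corollary 3.** *Let $B\in\mathbb R_+^{n\times n}$ satisfy $\|B\|\le1$ and $\|B^{-1}\|\le\kappa$, and let $0<\delta<1$. With probability at least $1-\zeta$, one can find $f\in\mathbb R^n$ with $\|Bf-b\|\le\delta\|b\|$ using*

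$$O\big(\kappa^{2/3}\log^3(n\kappa/(\delta\zeta))\big)$$

*products. If $B$ is also symmetric and positive definite, $\kappa^{2/3}$ may be replaced by $\kappa^{2/5}$. In the general case, for large $\kappa$ and $\delta=\kappa^{-2}$, success probability $2/3$ requires $\Omega((\kappa^2/\log\kappa)^{1/3})$ products.*

*Proof.* Recover $\widehat B$ with error $\eta=\kappa^{-1/3}$, and put $Q=\widehat B^\top\widehat B+\eta^2I$. Then

$$\tfrac12B^\top B\preceq Q\preceq(2+3\eta^2\kappa^2)B^\top B.$$

Conjugate gradients on the normal equations, preconditioned by $Q$, need $O(\eta\kappa\log(2/\delta))$ steps.

In the positive definite case, take $\eta=\kappa^{-1/5}$, a symmetric $\widehat B$, and $Q=\widehat B+\eta I$. Now $B\preceq Q\preceq(1+2\eta\kappa)B$, so $O(\sqrt{\eta\kappa}\log(2\kappa/\delta))$ steps suffice.

For the lower bound, use (12) with the largest $k$ such that $40k^{3/2}L\le\kappa$. The singular values of $B$ are those of $P/(2k)$ and of $G/(2kL)$. By (14) in Appendix C, with probability at least $0.9$ we have $B\ge0$, $\|B\|=1$ and $\|B^{-1}\|\le\kappa$.

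By (13), a successful output gives $\|Gx-y\|\le80\delta kL^2=o(k^{-1/2})$. Lemma 5.4 then forces more than $k/2-1$ products. □

## Appendix A. Proof of the splitting estimate.

We prove Lemma 4.1. Let $E=M-\widehat M$, $\lambda=64\eta/T$ and $y_0=\nabla\Phi(Mx_0)$. Given $z_t=(x_t,y_t)$, let $w_t=(p_t,q_t)$ be the saddle point of the strongly convex-concave function

$$\Xi(x)-\Phi^*(y)+\langle y,\widehat Mx\rangle+\langle y_t,Ex\rangle+\langle y,Ex_t\rangle+\frac{\eta\lambda}2\|x-x_t\|^2-\frac\eta{2\lambda}\|y-y_t\|^2.$$

Then set

$$x_{t+1}=p_t-\frac1{\eta\lambda}E^\top(q_t-y_t),\qquad y_{t+1}=q_t+\frac\lambda\eta E(p_t-x_t).$$

One iteration uses four products. The saddle point conditions become

$$\eta\lambda(x_t-x_{t+1})\in\partial\Xi(p_t)+M^\top q_t,\qquad\frac\eta\lambda(y_t-y_{t+1})\in\partial\Phi^*(q_t)-Mp_t.$$

Use the Hilbert norm $\|(x,y)\|_\lambda^2=\lambda\|x\|^2+\lambda^{-1}\|y\|^2$. Since $\|E\|\le\eta$, we have $\|z_{t+1}-w_t\|_\lambda\le\|z_t-w_t\|_\lambda$.

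Let $\mathcal L(x,y)=\Xi(x)+\langle y,Mx\rangle-\Phi^*(y)$. For any $z=(x,y)$ in $\operatorname{dom}\Xi\times\operatorname{dom}\Phi^*$,

$$
\begin{aligned}
\mathcal L(p_t,y)-\mathcal L(x,q_t)&\le\eta\langle z_t-z_{t+1},w_t-z\rangle_\lambda\\
&=\frac\eta2\Big(\|z_t-z\|_\lambda^2-\|z_{t+1}-z\|_\lambda^2+\|z_{t+1}-w_t\|_\lambda^2-\|z_t-w_t\|_\lambda^2\Big).
\end{aligned}
$$

Sum over $0\le t<T$. Let $\bar x$ be the mean of the points $p_t$, and choose $y=\nabla\Phi(M\bar x)$. We have $\mathcal L(\bar x,y)=\Theta(\bar x)$ and $\mathcal L(x,q_t)\le\Theta(x)$. Therefore

$$\Theta(\bar x)-\Theta(x)\le\frac{32\eta^2}{T^2}\|x-x_0\|^2+\frac1{128}\|y-y_0\|^2.$$

Let $x^*$ minimize $\Theta$. Smoothness of $\Phi$ and the optimality condition at $x^*$ give, for every $x'$,

$$\tfrac12\|\nabla\Phi(Mx')-\nabla\Phi(Mx^*)\|^2\le\Theta(x')-\Theta(x^*).$$

Hence $\|y-y_0\|^2\le4(\Theta(\bar x)+\Theta(x_0)-2\min\Theta)$. This proves (7). □

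## Appendix B. Proof of the hiding lemma.

We prove Lemma 5.1. After $t$ products, the blocks with $|q|\le t$ will have been defined. For the rows and for the columns separately, we keep three objects:

- the remainder $\rho$, equal to $\mathbf 1$ minus the sum of the blocks already defined;
- the number $j$ of undefined blocks;
- a list of vectors, initially containing only $\mathbf 1$.

Whenever a block is to be defined, choose a vertex of the polytope

$$\{U:\ 0\le U\le\rho,\ \ \langle U,z\rangle=\langle\rho,z\rangle/j\ \text{ for all }z\text{ in the list}\}.$$

The polytope contains $\rho/j$. As long as undefined blocks remain, this choice leaves the numbers $\langle\rho,z\rangle/j$ unchanged. Thus all blocks defined after $z$ enters the list have the same inner product with $z$, and this value is known when $z$ enters. In particular, every block has entry sum $s$, and the last block exhausts the remainder.

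Suppose that product number $t+1$ asks for $Bz$. Add $z$ to the column list, and then define the blocks $\pm(t+1)$. All coefficients $\langle U_{q-1}+U_{q+1},z\rangle$ in (11) are now determined.

Every undefined even block has $|q|\ge t+2$, so both of its neighbors were undefined when $z$ entered the list. These even blocks therefore have the same coefficient, and their total contribution is a known multiple of the row remainder. We can thus return $Bz$ consistently with all later choices. Products with $B^\top$ are treated in the same way.

At the end, add the output $x$ to the column list and define the remaining blocks. This gives the stated equality of inner products.

Each list has at most $T+2$ vectors. A vertex therefore has at most $T+2$ coordinates strictly between $0$ and $\rho_i$. A coordinate for which this never happens is pure. Since there are $k$ blocks on each side, the count follows. □

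## Appendix C. Proof of the Gaussian lemma.

We use the following known facts [10], [6]. If $\sigma_d$ is the least singular value of a $d\times d$ standard Gaussian matrix, then

$$\mathbb P(\sigma_d\le t)\le t\sqrt d,\qquad\lim_{t\downarrow0}\frac{\mathbb P(\sigma_d\le t)}t=\frac{\sqrt2\,\Gamma((d+1)/2)}{\Gamma(d/2)}\ge\sqrt{d/2}. \tag{14}$$

To prove Lemma 5.4, condition on the algorithm's internal randomness, and append the product $Gx$. Let $\mathcal F$ be the transcript. Let $U$ and $V$ be the spans of the left and right queries, so that $\dim U+\dim V\le k/2$.

Each product reveals linear functionals of $G$ chosen from the earlier answers. By induction, conditionally on $\mathcal F$, the block of $G$ mapping $V^\perp$ to $U^\perp$ is standard Gaussian. The other blocks are known.

*The least singular value remains uncertain.* The subspace $\mathcal N=\{z:Gz\in U^\perp\}$ is determined by $\mathcal F$. Almost surely $G$ is invertible, so $\dim\mathcal N=k-\dim U$. Put

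$$\mathcal N_0=\mathcal N\cap V^\perp,\qquad\mathcal N_1=\mathcal N\cap\mathcal N_0^\perp,\qquad d=\dim\mathcal N_0\ge k/2.$$

Given $\mathcal F$, the restriction of $G$ to $\mathcal N_0$ is a standard Gaussian map into $U^\perp$. It is independent of the restriction to $\mathcal N_1$, because the projection of $\mathcal N_1$ onto $V^\perp$ is orthogonal to $\mathcal N_0$.

Let $\Pi$ be the orthogonal projection onto $U^\perp\cap(G\mathcal N_1)^\perp$, a space of dimension $d$. Then $Z=\Pi G|_{\mathcal N_0}$ is conditionally a $d\times d$ standard Gaussian matrix. For every unit $z_0\in\mathcal N_0$, there is $z_1\in\mathcal N_1$ with $G(z_0+z_1)=Zz_0$. Since $\|z_0+z_1\|\ge1$, we obtain $\sigma_{\min}(G)\le\sigma_{\min}(Z)$.

Fix $C>0$. The event $\mathcal A=\{\|Gx-y\|\le\rho,\ \|x\|\le C\}$ is determined by $\mathcal F$. Hence

$$\mathbb P(\mathcal A,\ \sigma_{\min}(G)\le t)\ge\mathbb P(\mathcal A)\min_{k/2\le d\le k}\mathbb P(\sigma_d\le t). \tag{15}$$

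*A small residual constrains the singular vector.* Let $u$ be a left singular vector for $\sigma_{\min}(G)$, with a random sign. It is uniform on the sphere and independent of the singular values. On the event on the left of (15),

$$|\langle u,y\rangle|\le\rho+|\langle G^\top u,x\rangle|\le\rho+tC.$$

A coordinate of a uniform unit vector has density at most $\sqrt k/2$. The left side of (15) is therefore at most $(\rho+tC)\sqrt k\cdot t\sqrt k$.

Divide by $t$, let $t\downarrow0$, and use (14). This gives $\mathbb P(\mathcal A)\le2\rho\sqrt k$. Finally, let $C\to\infty$. □
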